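# Notes on the Empirical Process of Mahalanobis Distances in Every Dimension

Claude

*Autonomous unpublished manuscript*

The empirical process of the Mahalanobis distances in a normal sample of size $n$ is shown to lie within $C\log n/\sqrt n$ of an explicit Gaussian process. The constant is absolute, every dimension $1\le d\le n-2$ is allowed, and the rate cannot be improved. A corresponding result is proved for a split sample.

## Introduction and overview

The most substantial theorem in Hjort's (1986) monograph is that of Section 11.2.B. It concerns checking multivariate normality through estimated distances from the centre. These distances are dependent, and Hjort handles this by splitting the sample: $n_0$ vectors estimate the parameters, and $n$ further vectors supply the distances. For fixed dimension $d$, and with $n/n_0$ converging, the empirical process tends to a Brownian bridge plus an independent term of rank one. Koziol (1982) had found the limit without a split, also for fixed $d$. Neither result has a rate.

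We remove the restriction on the dimension and determine the rate, with and without the split. Hjort's Taylor expansion around the true covariance matrix is not available for this, since the estimate is inconsistent when $d$ is proportional to the sample size. We bound eigenvalues of certain conditional expectation operators instead, and these bounds are free of $d$.

Chapter 1 states the results and Chapter 2 collects tools. Chapters 3 and 4 treat the full and the split sample. Earlier work is discussed in the concluding remarks of each chapter.

# Chapter 1. Checking normality by distances

All observations are independent $N_d(\mu,\Sigma)$ with $\Sigma$ non-singular. By affine invariance we take $\mu=0$ and $\Sigma=I$. The letters $c,C$ denote positive absolute constants, $\|\cdot\|$ is the supremum norm, and $\|\cdot\|_p$ is the $L^p$ norm.

Let $\Gamma_d$ and $\gamma_d$ be the $\chi^2_d$ distribution function and density. With $u=\Gamma_d^{-1}(v)$, put
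$$Q_d(v)=\frac{u-d}{\sqrt{2d}},\qquad h_d(v)=-\int_0^vQ_d=\sqrt{2/d}\;u\gamma_d(u).$$
If $W^0$ is a Brownian bridge, then $\zeta=\int Q_d\,dW^0$ is standard normal. The Gaussian process
$$K_d=W^0+h_d\,\zeta \tag{1.1}$$
is independent of $\zeta$ and has covariance $\min(v,w)-vw-h_d(v)h_d(w)$. It is Koziol's limit, on the uniform scale.

## 1.1 The full sample

Let $\hat\mu,\hat\Sigma$ be the unbiased estimates from $X_1,\dots,X_n$, and let $R_t^2=(X_t-\hat\mu)'\hat\Sigma^{-1}(X_t-\hat\mu)$. Then
$$B_t=nR_t^2/(n-1)^2\sim{\rm Beta}\{d/2,(n-1-d)/2\}.$$
Let $V_t$ be this beta distribution function evaluated at $B_t$, and define
$$Z_n(v)=\sqrt n\Big[\frac1n\sum_{t=1}^nI\{V_t\le v\}-v\Big],\qquad 0\le v\le1. \tag{1.2}$$

**Theorem 1.** *Let $n\ge3$ and $1\le d\le n-2$. Let $K(v)=K_d(v)$ if $d\le(n-1)/2$, and $K(v)=K_{n-1-d}(1-v)$ otherwise. Then*
$$c\,\frac{\log n}{\sqrt n}\le\inf E\|Z_n-K\|\le C\,\frac{\log n}{\sqrt n},$$
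*where the infimum is over all couplings of the two processes.*

No further dimensions are possible. For $d=n-1$ all the distances are equal, and for $d\ge n$ they are undefined.

## 1.2 The split sample

Let $\hat\mu_0,\hat\Sigma_0$ come from a separate first sample of size $n_0$. Put $R_{*t}^2=(X_t-\hat\mu_0)'\hat\Sigma_0^{-1}(X_t-\hat\mu_0)$ and $\nu=n_0-d$. Then
$$F_t=n_0R_{*t}^2/(n_0^2-1)$$
is distributed as a ratio $\chi^2_d/\chi^2_\nu$ of independent variables. Let $V_{*t}$ be the distribution function of this ratio evaluated at $F_t$. Let $G_*$ be the distribution function of $V_{*t}$ given the first sample. Following Hjort, we write the empirical process of the $V_{*t}$ as the sum of
$$Z_{n,1}(v)=\sqrt n\Big[\frac1n\sum_{t=1}^nI\{V_{*t}\le v\}-G_*(v)\Big],\qquad Z_{n,2}(v)=\sqrt n\{G_*(v)-v\}.$$

**Theorem 2.** *Let $n\ge3$, $d\ge1$ and $\nu\ge1$. There is a coupling with a Brownian bridge $W^0$ and an independent standard normal $N$ such that*
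$$E\|Z_{n,1}-W^0\|+E\big\|Z_{n,2}-\sqrt{n/\nu}\,h_dN\big\|\le C\Big\{\frac{\log n}{\sqrt n}+\frac{\sqrt n\log(2\nu)}{\nu}\Big\}.$$
*In every coupling, $E\|Z_{n,1}+Z_{n,2}-W^0-\sqrt{n/\nu}\,h_dN\|\ge c\log n/\sqrt n$. The exact order is therefore $\log n/\sqrt n$ whenever $\nu\ge n$.*

Hjort's ratio $n/n_0$ is thus replaced by $n/(n_0-d)$. Section 4.3 recovers the original theorem.

## 1.3 A corrected Pearson test without splitting

Fix $0=v_0<\dots<v_k=1$ with $k\ge2$. Let $p_j$, $x_j$ and $w_j$ be the increments over $(v_{j-1},v_j]$ of $v$, $Z_n(v)$ and $h_d(v)$. When $d>(n-1)/2$, use $h_{n-1-d}(1-v)$ in place of $h_d(v)$.

**Corollary.** *As $n\to\infty$, uniformly over $1\le d\le n-2$,*
$$\sum_j\frac{x_j^2}{p_j}+\frac{(\sum_jw_jx_j/p_j)^2}{1-\sum_jw_j^2/p_j}\ \longrightarrow\ \chi^2_{k-1}\quad\text{in distribution}.$$

**Proof.** The sum $\sum w_j^2/p_j$ is the squared norm of the projection of $Q_d$, or of the reflected $Q_{n-1-d}$, on the step functions of the partition. It is below 1, since these quantile functions are strictly monotone. It is bounded away from 1, since $Q_d\to\Phi^{-1}$ in $L^2$ as $d\to\infty$. The statistic is therefore a quadratic form with uniformly bounded coefficients.

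With $K$ in place of $Z_n$, the vector $(x_j/\sqrt{p_j})$ has covariance matrix $I-qq'-\tilde w\tilde w'$. Here $q=(\sqrt{p_j})$ and $\tilde w=(w_j/\sqrt{p_j})$ are orthogonal, so the form is exactly $\chi^2_{k-1}$. Now apply Theorem 1. ∎

## 1.4 Concluding remarks

The beta law is classical; see Gnanadesikan and Kettenring (1972). It replaces the $F$ law in Hjort's (11.7), which would require $X_t-\hat\mu$ to be independent of $\hat\Sigma$. Chi-square tests of the above type for fixed $d$ are due to Moore and Stubblebine (1981). Durbin (1973) and Burke et al. (1979) give weak and strong approximations when a fixed number of parameters is estimated.

In growing dimension, Chen and Xia (2023) test normality by nearest neighbours, and Bing and Latremouille (2025) use Euclidean distances. Both need conditions on $\Sigma$, although the latter allow $d>n$. Dörnemann and Dette (2022) find limits for individual diagonal entries of an inverse covariance matrix. We know of no earlier Gaussian approximation of these empirical processes that is uniform in $d$, nor of the sharp rate for fixed $d\ge2$.

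Our results, like Hjort's, concern the null distribution only. We do not claim that the upper bound of Theorem 2 is sharp when $\nu$ is much smaller than $n$.

# Chapter 2. Some tools

Write $a=d/2$, and let $Y,Y'$ be independent gamma variables with shapes $a,b$ and unit scale. To *standardise* a variable is to give it mean 0 and variance 1. For a standardised quantile function $Q$ we write $h(v)=-\int_0^vQ$. Then $0\le h\le1$ and $|h(v)-h(w)|\le|v-w|^{1/2}$.

## 2.1 Quantile functions

**Lemma 1.** *Let $b\ge20$. Let $Q$ be the standardised quantile function either of $Y/(Y+Y')$ with $a\le b$, or of $Y/Y'$. Then $\|Q\|_8\le C$ and*
$$\|h-h_d\|\le\|Q-Q_d\|_2\le C/\sqrt b.$$

**Proof.** Differentiating $x^a(1-x)^b$, $x^a(1+x)^{1-a-b}$ and $x^ae^{-x}$ shows that
$$hQ'=\tau:=1+\kappa Q+\varepsilon(Q^2-1),$$
where $\kappa\ge0$ and the coefficients are as follows.

| variable | $\varepsilon$ | $\kappa^2$ |
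|---|---|---|
| $Y/(Y+Y')$ | $-1/(a+b)$ | $(1-\varepsilon)(1/a+4\varepsilon+1/b)$ |
| $Y/Y'$ | $1/(b-1)$ | $(1-\varepsilon)\{1/a+4\varepsilon-1/(a+b-1)\}$ |
| $Y$ | $0$ | $1/a$ |

Thus $|\kappa-a^{-1/2}|\le|\kappa^2-1/a|^{1/2}\le C/\sqrt b$. By integration by parts, the moments $m_k=\int Q^k$ satisfy
$$(1-k\varepsilon)m_{k+1}=k\{\kappa m_k+(1-\varepsilon)m_{k-1}\},\qquad 1\le k\le7.$$
Hence $\|Q\|_8\le C$.

We first obtain a rough bound. Our variable is a constant multiple of $YT$, where $T=(a+b)/(Y+Y')$ or $T=b/Y'$. Gamma moments give $\|T-1\|_8\le C/\sqrt b$. So $(YT-a)/\sqrt a$ is within $C\sqrt{a/b}$ of $(Y-a)/\sqrt a$ in $L^4$. Its mean and standard deviation are then equally close to 0 and 1, so standardising it costs the same order. The quantile coupling minimises the $L^4$ distance, and therefore
$$\|Q-Q_d\|_4\le C\sqrt{a/b}. \tag{2.1}$$
This settles the case $a<3$.

For $a\ge3$, let $\tau_d=h_dQ_d'$, which is distributed as $Y/a$. Integration by parts and the inequality between arithmetic and geometric means give
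$$\int(Q-Q_d)^2=\int(h-h_d)(Q'-Q_d')\le\int(\sqrt\tau-\sqrt{\tau_d})^2\le\|\tau-\tau_d\|_4^2\,\|a/Y\|_2.$$
The boundary terms vanish, since at distance $v$ from an endpoint $h,h_d=o(v^{1/2})$ and $Q,Q_d=o(v^{-1/2})$. Now $\|a/Y\|_2\le3$, and
$$\tau-\tau_d=(\kappa-a^{-1/2})Q+\varepsilon(Q^2-1)+a^{-1/2}(Q-Q_d)$$
has $L^4$ norm at most $C/\sqrt b$, by (2.1). ∎

**Lemma 2.** *Let $Q$ be $Q_d$ or the beta quantile function of Lemma 1. Then $Q'(v)\le C/\min(v,1-v)$. If a distribution function $G$ on $[0,1]$ has density $1+r$, then*
$$\|Q\circ G^{-1}-Q\|_2^2\le C\|r\|_2^2.$$

**Proof.** For $d\ge2$ the laws are log-concave. A log-concave law with variance 1 has density at least $\min(v,1-v)/\sqrt3$ at its $v$-quantile (Bobkov, 1999, Proposition 4.1). For $d=1$ the factor $x^{a-1}$ decreases. The gamma and beta hazard rates are therefore at least 1 and $b$, while the standard deviations are at least $c$ and $c/b$. This proves the first claim.

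By Cheeger's inequality, the standardised law then has Poincaré constant $C_P\le C$. On the line, the squared quadratic Wasserstein distance from such a law is at most $32C_P$ times the chi-square divergence (Jourdain, 2012, Theorem 1.1). This is the second claim. ∎

## 2.2 Shifts, moduli and the dyadic construction

Let $L$ be the distribution function of $\log Y$. Its density is $\ell=\sqrt a\,h_d\circ L$. Also $\|\ell'\|\le\int|\ell''|=E|(Y-a)^2-Y|\le2a$. The shifts $S_\theta(v)=L\{L^{-1}(v)+\theta\}$ therefore satisfy
$$
\begin{aligned}
\|S_\theta-S_{\theta'}\|&\le\sqrt a\,|\theta-\theta'|,\\
\|h_d\circ S_\theta-h_d\|&\le2\sqrt a\,|\theta|,\\
|S_\theta(v)-v-\sqrt a\,\theta h_d(v)|&\le a\theta^2.
\end{aligned}\tag{2.2}
$$

Let $\omega$ be the modulus of continuity on $[0,1]$ of Brownian motion or of $K_d$, and put $\rho(\delta)=\{\delta\log(e/\delta)\}^{1/2}$. Lévy's modulus theorem, Fernique's theorem and the Hölder bound on $h_d$ give $E\sup_\delta\{\omega(\delta)/\rho(\delta)\}^2\le C$. Since $\rho^2$ is concave, Cauchy–Schwarz yields
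$$E\omega(\delta)\le C\rho(E\delta) \tag{2.3}$$
for every random $\delta\in[0,1]$, however it depends on the process.

**Lemma 3.** *The empirical process $\alpha_n$ of $n\ge3$ independent uniforms can be coupled with $W^0$ so that*
$$E\|\alpha_n-W^0\|\le C\frac{\log n}{\sqrt n},\qquad E\Big\{\int Q_d\,d(\alpha_n-W^0)\Big\}^2\le C\frac{\log n}{n}.$$

**Proof.** For a dyadic interval $I$, let $\chi_I$ be $1$ on its left half and $-1$ on its right half. The variables $N_I=|I|^{-1/2}\int\chi_I\,dW^0$ are independent standard normals. Given the count $n(I)$ in $I$, let the count in its left half be the ${\rm Bin}\{n(I),1/2\}$ quantile transform of $N_I$. This is the construction of Komlós, Major and Tusnády (1975). It satisfies
$$\Pr\{\sqrt n\|\alpha_n-W^0\|>C\log n+x\}\le Ce^{-cx};$$
see Bretagnolle and Massart (1989). This gives the first bound.

Tusnády's lemma, proved in the latter paper, says that the ${\rm Bin}(m,1/2)$ transform of a standard normal $N$ is within $1+N^2/8$ of $m/2+\sqrt mN/2$. Hence $e_I=\sqrt n\int\chi_I\,d(\alpha_n-W^0)$ obeys
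$$|e_I|\le2+N_I^2/4+\big|\sqrt{n(I)}-\sqrt{n|I|}\big|\,|N_I|.$$
Since $E\{\sqrt{n(I)}-\sqrt{n|I|}\}^2\le{\rm Var}\,n(I)/(n|I|)\le1$, we get $Ee_I^2\le C$. The triangle inequality also gives $Ee_I^2\le4n|I|$. Each $e_I$ has mean zero given the other normals of its own and earlier generations, so the $e_I$ are orthogonal.

Expand $Q_d=\sum q_I\chi_I$. By Lemma 2, $|q_I|\le C/j$ when $I$ is the $j$th interval of its generation from the nearer endpoint. (For $j=1$, integrate the logarithmic singularity.) Thus $\sum q_I^2\le C$ within each generation, and
$$\sum_Iq_I^2Ee_I^2\le C\sum_{i\ge0}\min(1,n2^{-i})\le C\log n.\qquad∎$$

## 2.3 Concluding remarks

The function $\tau$ is a Stein kernel. Ledoux, Nourdin and Peccati (2015) bound Wasserstein distances by such kernels. The use of Haar expansions with the dyadic construction follows Rio (1994) and Koltchinskii (1994).

# Chapter 3. The full sample

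We compare the distances with a Dirichlet vector, which is easier to approximate. Until Section 3.4 we assume $n\ge81$ and $d\le(n-1)/2$.

## 3.1 A Dirichlet model

Let $(D_1,\dots,D_n)$ be Dirichlet$(a,\dots,a)$. Let $V_t^\circ$ be the ${\rm Beta}\{a,(n-1)a\}$ distribution function evaluated at $D_t$. Define $Z_n^\circ$ from these as in (1.2).

**Lemma 4.** *There is a coupling with $E\|Z_n^\circ-K_d\|\le C\log n/\sqrt n$.*

**Proof.** *Step 1: approximation up to a shift.* Take uniforms $U_t$ and $W^0$ from Lemma 3, and take $\zeta,K_d$ from (1.1). Put
$$Y_t=\exp L^{-1}(U_t),\qquad D_t=Y_t\Big/\sum_iY_i,\qquad \theta=\log\Big\{\sum_iY_i/(na)\Big\}.$$
The process (1.2) formed from the variables $L\{\log(naD_t)\}=S_{-\theta}(U_t)$ is
$$\tilde Z_n(v)=\alpha_n\{S_\theta(v)\}+\sqrt n\{S_\theta(v)-v\}.$$

With $\psi$ the digamma function,
$$E(e^\theta-1-\theta)=\log(na)-\psi(na)\le1/(na),\qquad E\theta^2\le C/(na).$$
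Moreover $\int Q_d\,d\alpha_n=\sqrt{na}(e^\theta-1)$. Put $\theta_0=\zeta/\sqrt{na}$ and $\delta=\sqrt a|\theta-\theta_0|$. Lemma 3 then gives $E\delta\le C\sqrt{\log n}/n$. By (1.1) and (2.2),
$$\|\tilde Z_n-K_d\circ S_{\theta_0}\|\le\|\alpha_n-W^0\|+\omega\{\min(\delta,1)\}+\sqrt n\,\delta+2\sqrt a|\theta\zeta|+\sqrt n\,a\theta^2.$$
By (2.3), the right side has mean at most $C\log n/\sqrt n$.

*Step 2: removing the shift.* The modulus of continuity alone would give only about $n^{-1/4}$ here, so we change the Gaussian process. Put $\phi=\sqrt\ell$ and $\phi_1=(Q_d\circ L)\phi$. Then
$$\phi'=\tfrac12(a-e^y)\phi,\qquad \phi_1'=a^{-1/2}\{e^y-\tfrac12(e^y-a)^2\}\phi,$$
and both have $L^2(\mathbb R)$ norm at most $C\sqrt a$.

Since $K_d$ is independent of $\theta_0$, we may enlarge the probability space and write
$$K_d\{L(y)\}=\mathbb W(\phi I_{(-\infty,y]})-L(y)\mathbb W(\phi)+h_d\{L(y)\}\mathbb W(\phi_1),$$
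with $\mathbb W$ a white noise on the line, independent of $\theta_0$. Write $\bar f=f(\cdot-\theta_0)$. Given $\theta_0$, the map $f\mapsto\mathbb W(\bar f)$ is again a white noise. The same formula therefore defines a copy $\tilde K_d$ of $K_d$, and
$$
\begin{aligned}
\tilde K_d\{L(y)\}-K_d\{L(y+\theta_0)\}
={}&\mathbb W\{(\bar\phi-\phi)I_{(-\infty,y+\theta_0]}\}\\
&-[L(y)\mathbb W(\bar\phi)-L(y+\theta_0)\mathbb W(\phi)]\\
&+[h_d\{L(y)\}\mathbb W(\bar\phi_1)-h_d\{L(y+\theta_0)\}\mathbb W(\phi_1)].
\end{aligned}
$$
Here $\|\bar\phi-\phi\|_2+\|\bar\phi_1-\phi_1\|_2\le C\sqrt a|\theta_0|$. Apply Doob's inequality to the first line and (2.2) to the other two. This gives
$$E\|\tilde K_d-K_d\circ S_{\theta_0}\|\le C\sqrt a\,E|\theta_0|\le C/\sqrt n.$$

*Step 3: the exact marginal.* Let $J$ be the distribution function of $S_{-\theta}(U_1)$. Then $\sqrt n\{J(v)-v\}=E\tilde Z_n(v)$. As $\tilde K_d$ is centred, Steps 1 and 2 give $\sup_v|J(v)-v|\le C\log n/n$. Finally,
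$$Z_n^\circ\{J(v)\}=\tilde Z_n(v)-E\tilde Z_n(v),$$
and $J$ maps $[0,1]$ onto itself. One more use of (2.3) finishes the proof. ∎

## 3.2 One distance given the earlier ones

The number $R_t^2/(n-1)$ is the $t$th diagonal element of the projection on the column space of the centred data matrix. This space is a uniformly distributed $d$-dimensional subspace of $(1,\dots,1)^\perp$. The projections of the coordinate vectors on this hyperplane have squared lengths $(n-1)/n$ and mutual cosines $-1/(n-1)$. Jointly in distribution, therefore,
$$B_t=|Py_t|^2. \tag{3.1}$$
Here $P$ is a fixed projection of rank $d$ in $\mathbb R^{n-1}$, and $y_1,\dots,y_n$ are the unit vertices of a uniformly rotated regular simplex.

The *past* at time $t$ means $y_1,\dots,y_t$. In the Dirichlet model it means $D_1,\dots,D_t$. Let $Q$ and $Q^\circ$ be the standardised quantile functions of $B_t$ and $D_t$. By Lemma 1,
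$$\|Q-Q^\circ\|_2\le C/\sqrt n. \tag{3.2}$$

**Lemma 5.** *Let $m=n-t\ge8$. Given the past, $V_{t+1}$ has density $1+M_tQ+r_t$, where*
$$M_t=E\{Q(V_{t+1})\mid{\rm past}\}=-\frac1m\sum_{i\le t}Q(V_i),\qquad EM_t^2\le\frac1m,\qquad E\|r_t\|_2^2\le\frac C{m^2}.$$
*The same holds in the Dirichlet model, with $V^\circ,Q^\circ,M^\circ,r^\circ$.*

**Proof.** In both models the standardised variables sum to zero, and the remaining ones are exchangeable given the past. This gives the formula for $M_t$, and $EM_t^2=t/\{(n-1)m\}\le1/m$.

Let $p_k$ be the orthonormal polynomials of the marginal beta law. Let $c_k$ be the conditional mean of $p_k$ at the next variable, so that $c_1=M_t$. It suffices to show that
$$\sum_{k\ge2}Ec_k^2\le C/m^2. \tag{3.3}$$
Indeed, $\sum c_kp_k$ then converges in $L^2$ almost surely. It is the conditional density relative to the marginal law, because moments determine a finite signed measure on $[0,1]$.

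*The distances.* The function $y\mapsto p_k(|Py|^2)$ is a spherical harmonic of degree $2k$. To see this, average any polynomial of degree below $2k$ over the orthogonal maps commuting with $P$. On the sphere the average is a polynomial of degree below $k$ in $|Py|^2$, and so is orthogonal to $p_k$.

Let $\tilde y$ be a conditionally independent copy of $y_{t+1}$, and put $s=y_{t+1}'\tilde y$. The pair has a rotation invariant law. The Funk–Hecke formula gives
$$Ec_k^2=E\,p_k(|Py_{t+1}|^2)\,p_k(|P\tilde y|^2)=E\,\mathcal C_{2k}(s),$$
where $\mathcal C_j$ is the Gegenbauer polynomial for $\mathbb R^{n-1}$ with $\mathcal C_j(1)=1$. Laplace's integral for this polynomial is
$$\mathcal C_j(s)=E_{\eta_2}(s+i\sqrt{1-s^2}\,\eta_2)^j,$$
with $\eta_2$ a coordinate of an independent uniform unit vector in $\mathbb R^{n-2}$. (See Müller, 1966, for both formulae.) With $z=s^2+(1-s^2)\eta_2^2$ we obtain
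$$\sum_{k\ge2}Ec_k^2\le E\frac{z^2}{1-z}.$$

The projection of $y_{t+1}$ on the span of the past is $-\sum_{i\le t}y_i/m$. Its squared length is $\lambda=t/\{(n-1)m\}\le1/m$. The remaining component has uniform direction in a space of dimension $m-1$. Thus $s=\lambda+(1-\lambda)\eta_1$, with $\eta_1$ a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. By convexity $s^2\le\lambda+(1-\lambda)\eta_1^2$, whence
$$z\le1/m+\eta_1^2+\eta_2^2,\qquad 1-z\ge(1-\lambda)(1-\eta_1^2)(1-\eta_2^2).$$
Such a coordinate in $\mathbb R^p$, $p\ge7$, has $E\eta^8\le105/p^4$ and $E(1-\eta^2)^{-2}\le2$. Cauchy–Schwarz now gives (3.3).

*The Dirichlet model.* The case $t=0$ is trivial. Otherwise let $\bar D=\sum_{i>t}D_i$. Then $D_{t+1}=\beta\bar D$, where $\beta\sim{\rm Beta}\{a,(m-1)a\}$ is independent of the past. Likewise $1-\bar D=\beta'(1-D_{t+1})$, where $\beta'\in[0,1]$ is independent of $D_{t+1}$.

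The self-adjoint operator $f\mapsto E[E\{f(D_{t+1})\mid\bar D\}\mid D_{t+1}]$ therefore preserves polynomials of degree $k$. It multiplies the leading coefficient by $E\beta^k\,E(\beta')^k$. So $p_k$ is an eigenfunction, and $Ec_k^2\le E\beta^k$. Finally,
$$\sum_{k\ge2}E\beta^k=E\frac{\beta^2}{1-\beta}=\frac{a+1}{m\{(m-1)a-1\}}\le\frac C{m^2}.\qquad∎$$

## 3.3 Coupling the two models

Let $G_t$ and $G_t^\circ$ be the conditional distribution functions in Lemma 5. For $0\le t\le n-8$, define successively
$$U_{t+1}=G_t(V_{t+1}),\qquad V^\circ_{t+1}=(G_t^\circ)^{-1}(U_{t+1}).$$
Each $U_{t+1}$ is uniform and independent of $y_1,\dots,y_t$. The $V_t^\circ$ thus have the required law and are adapted to the same past. Draw the last seven of them from their conditional law.

Compare $Q(V_{t+1})$ with $Q(U_{t+1})$, and $Q^\circ(V^\circ_{t+1})$ with $Q^\circ(U_{t+1})$. Lemmas 2 and 5, together with (3.2), give
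$$E\{Q(V_{t+1})-Q^\circ(V^\circ_{t+1})\}^2\le C/m.$$
Both $M_t$ and $M_t^\circ$ are martingales starting at zero, with increments of the form
$$M_{t+1}-M_t=-\{Q(V_{t+1})-M_t\}/(m-1).$$
By orthogonality of martingale increments,
$$E(M_t-M_t^\circ)^2\le\sum_{j>m}\frac C{j(j-1)^2}\le\frac C{m^2}.$$
Hence $\Delta_t=\|G_t-G_t^\circ\|$ satisfies
$$E\Delta_t\le E|M_t-M_t^\circ|+E|M_t|\,\|Q-Q^\circ\|_2+E\|r_t\|_2+E\|r_t^\circ\|_2\le C/m.$$

Let $I_t(v)$ indicate that exactly one of $V_{t+1},V^\circ_{t+1}$ is at most $v$. Its conditional mean is $|G_t(v)-G_t^\circ(v)|\le\Delta_t$. Successive conditioning gives
$$E\exp\Big\{\sum_tI_t(v)-(e-1)\sum_t\Delta_t\Big\}\le1.$$
Sum this over $v=j/n$, $0\le j\le n$, and use Jensen's inequality. The result is
$$\sqrt n\,E\max_j|Z_n(j/n)-Z_n^\circ(j/n)|\le7+\log(n+1)+(e-1)\sum_tE\Delta_t\le C\log n.$$

Join this coupling with that of Lemma 4 through the Dirichlet vector. For $j/n\le v\le(j+1)/n$, monotonicity gives
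$$Z_n(j/n)-n^{-1/2}\le Z_n(v)\le Z_n\{(j+1)/n\}+n^{-1/2}.$$
Together with (2.3) for $\delta=1/n$, this proves $E\|Z_n-K_d\|\le C\log n/\sqrt n$.

## 3.4 The remaining cases, and the lower bounds

Values $n<81$ are covered by increasing $C$. If $d>(n-1)/2$, replace $P$ by $I-P$ in (3.1). This turns $d$ into $n-1-d$ and $V_t$ into $1-V_t$. Since $-K$ has the law of $K$, the upper bound of Theorem 1 follows in all cases.

The two lower bounds have a common proof. By Chebyshev's inequality, $|h_d'|=|Q_d|\le2$ on $[1/4,3/4]$. On this interval, each approximating process is therefore a Brownian motion plus a function whose Lipschitz constant has mean at most $3\sqrt n$. An empirical process of the form (1.2) falls by at most $\sqrt n\,\delta$ over an interval of length $\delta$.

Take $k=\lfloor1/(2\delta)\rfloor$ disjoint such intervals in $[1/4,3/4]$. In any coupling, twice the expected distance is at least
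$$\sqrt\delta\,E\max_{j\le k}N_j-4\sqrt n\,\delta,$$
where the $N_j$ are independent standard normals. Choose $\delta=\log n/(64n)$. For $n$ above an absolute constant we have $E\max N_j\ge\sqrt{\log n}$, and the display is at least $\log n/(16\sqrt n)$. For smaller $n$, a jump of size $1/\sqrt n$ forces distance at least $1/(2\sqrt n)$ from every continuous function.

This completes the proof of Theorem 1 and of the lower bound in Theorem 2. ∎

## 3.5 Concluding remarks

Lemma 5 applies Hjort's idea of conditioning on part of the sample, at every split in turn. Spherical harmonics are used for related variance bounds by Klartag and Regev (2011) and by Goldstein et al. (2017). The eigenfunction argument for the Dirichlet model is standard; see Diaconis, Khare and Saloff-Coste (2008). The successive quantile transformation is Rosenblatt's (1952). The lower bound adapts the classical argument for independent observations (Csörgő and Révész, 1981).

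# Chapter 4. The split sample

The upper bound of Theorem 2 is trivial for $\nu<40$, since all the processes have expected norm at most $C\sqrt n$. Assume therefore that $\nu\ge40$.

Write $F=F_1=x'A^{-1}x$, where $A=(n_0-1)\hat\Sigma_0$ is Wishart and $x=\{n_0/(n_0+1)\}^{1/2}(X_1-\hat\mu_0)$ is $N_d(0,I)$, independent of $A$. Let $\xi$ be $F$ standardised, with quantile function $Q$. Put $\Lambda=E(\xi\mid A)$, and let $E_*$ denote expectation given the first sample.

## 4.1 The conditional distribution

**Lemma 6.** *For every square integrable $f=f(F)$,*
$$E_*f=Ef+\Lambda\,E(f\xi)+r(f),\qquad E\,r(f)^2\le C\,Ef^2/\nu^2.$$
*Moreover $E\Lambda^2=1/(\nu-1)$ and ${\rm Var}\,E(f\mid A)\le Ef^2/(\nu-1)$.*

**Proof.** Given $A$, the variable $f$ is an even function of $x$, so its Hermite expansion has no linear part. Each coordinate of $x$ has squared correlation $1/(n_0+1)$ with that of $\hat\mu_0$. Conditioning on $\hat\mu_0$ thus multiplies the squared norm of the component of degree $j$ by $(n_0+1)^{-j}$. Hence
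$$E\{E_*f-E(f\mid A)\}^2\le Ef^2/(n_0+1)^2.$$

It remains to study $E(f\mid A)$. Let $\tilde F=\tilde x'A^{-1}\tilde x$, with $\tilde x$ a new independent standard normal vector. The operator $Tf=E\{f(\tilde F)\mid F\}$ is self-adjoint and non-negative, and $E(f\,Tf)=E\{E(f\mid A)^2\}$.

Put $A_+=A+xx'$, which is Wishart with $n_0$ degrees of freedom, and put $u=A_+^{-1/2}x$. By the polar decomposition of a Gaussian matrix, $u$ is independent of $A_+$. Also $|u|^2=F/(1+F)$. With $y=A_+^{-1/2}\tilde x$,
$$\tilde F=y'(I-uu')^{-1}y=|y|^2+F\,(y'u/|u|)^2.$$
The vector $y$ is spherically distributed and independent of $u$, with $|y|^2\sim\chi^2_d/\chi^2_{\nu+1}$. Consequently
$$Tf(F)=E\,f(\alpha F+\beta),$$
where the expectation is over a pair $(\alpha,\beta)$ independent of $F$, and $\alpha\sim\chi^2_1/\chi^2_{\nu+1}$. In particular,
$$E\alpha=\frac1{\nu-1},\qquad \lambda:=E\alpha^2=\frac3{(\nu-1)(\nu-3)}.$$

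So $T1=1$ and $T\xi=\xi/(\nu-1)$. Thus $T$ commutes with the projection $\Pi$ on $\{1,\xi\}^\perp$. If $f''$ is bounded and continuous, then $\|(Tf)''\|\le\lambda\|f''\|$. Subtracting the tangent of $T^jf$ at zero gives
$$\|T^j\Pi f\|_2=\|\Pi T^jf\|_2\le\tfrac12\lambda^j\|f''\|\,\|F^2\|_2\qquad\text{for all }j.$$
The spectral measure of $\Pi f$ is therefore supported in $[0,\lambda]$. Such $f$ are dense, so $T$ has norm at most $\lambda$ on $\{1,\xi\}^\perp$. Since $\lambda\le1/(\nu-1)$, all the claims follow. ∎

**Lemma 7.** *There is a standard normal $N$, depending only on $A$, with $E|\sqrt\nu\,\Lambda+N|\le C/\sqrt\nu$.*

**Proof.** The density of $A$ is proportional to $|A|^{(\nu-2)/2}\exp(-{\rm Tr}A/2)$ and vanishes on the boundary of its cone. Let $g$ be bounded with a bounded derivative. Integration by parts in the direction of the identity matrix gives
$$E\big[g({\rm Tr}A^{-1})\{(\nu-2){\rm Tr}A^{-1}-d\}\big]=2E\big[g'({\rm Tr}A^{-1})\,{\rm Tr}A^{-2}\big].$$
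Now $E(F\mid A)={\rm Tr}A^{-1}$ and ${\rm Var}(F\mid A)=2\,{\rm Tr}A^{-2}$. For $X=\sqrt\nu\,\Lambda$ the identity becomes
$$E\,Xg(X)=E\,\tau g'(X),\qquad \tau=\frac\nu{\nu-2}\{E(\xi^2\mid A)-\Lambda^2\}.$$
Lemma 6 for $f=\xi^2$, with $E\xi^4\le C$ from Lemma 1, gives $E|\tau-1|\le C/\sqrt\nu$.

For a test function with Lipschitz constant 1, Stein's equation has a bounded solution with $|g'|\le1$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). The $L^1$ Wasserstein distance from $X$ to $N(0,1)$ is therefore at most $E|\tau-1|$. Let $-N$ be the normal quantile transform of $X$. ∎

## 4.2 Proof of the upper bound in Theorem 2

### 4.2.A The second component

Lemma 6 gives $G_*(v)=v-\Lambda h(v)+r(v)$. The increment $r(I)$ over an interval $I$ satisfies $Er(I)^2\le C|I|/\nu^2$.

Choose $k=2^J$ with $\nu\le k<2\nu$. Each $(0,i/k]$ is a disjoint union of dyadic intervals, at most one from each generation $0,\dots,J$. Hence
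$$E\max_i|r(i/k)|\le\sum_{j=0}^J\Big\{\sum_{|I|=2^{-j}}Er(I)^2\Big\}^{1/2}\le\frac{C(J+1)}\nu.$$
As $G_*$ is monotone, passing from the grid to all $v$ costs at most $1/k+|\Lambda|/\sqrt k$. So $E\|r\|\le C\log(2\nu)/\nu$. Now
$$Z_{n,2}-\sqrt{n/\nu}\,h_dN=\sqrt{n/\nu}\,\{N(h-h_d)-(\sqrt\nu\Lambda+N)h\}+\sqrt n\,r.$$
By Lemmas 1 and 7, this has expected norm at most $C\sqrt n\log(2\nu)/\nu$.

### 4.2.B The first component

We have $Z_{n,1}=\alpha_n\circ G_*$, where $\alpha_n$ is a uniform empirical process independent of the first sample. Lemma 3 approximates $\alpha_n$ by $W(v)-vW(1)$, with $W$ a Brownian motion that is also independent of the first sample. It remains to remove the time change $G_*$.

Let $p_i>0$ be the increments of $G_*$ on the grid above, and put $\chi=k\sum_i(p_i-1/k)^2$. Then
$$E\chi\le2E\Lambda^2+Ck/\nu^2\le C/\nu.$$
Also $\sum_i(\sqrt{p_i}-k^{-1/2})^2\le\chi$ and $\max_ip_i\le2/k+\chi$.

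The grid increments of $W\circ G_*$ are $\sqrt{p_i}N_i$, where the $N_i$ are independent standard normals given the first sample. Let $\tilde W$ have grid increments $N_i/\sqrt k$, and fill in with independent bridges. Then $\tilde W$ is a Brownian motion independent of the first sample, and hence of $N$. Doob's inequality on the grid, and (2.3) between grid points, give
$$E\|W\circ G_*-\tilde W\|\le2E\sqrt\chi+C\rho(E\max_ip_i)+C\rho(1/k)\le C\{\log(2\nu)/\nu\}^{1/2}.$$

By Section 4.2.A, $E\sup_v|G_*(v)-v|\le C/\sqrt\nu$. With $W^0(v)=\tilde W(v)-v\tilde W(1)$ it follows that
$$E\|Z_{n,1}-W^0\|\le C\log n/\sqrt n+C\{\log(2\nu)/\nu\}^{1/2}.$$
The last square root is the geometric mean of $1/\sqrt n$ and $\sqrt n\log(2\nu)/\nu$, so it is at most their sum. This completes the proof. ∎

## 4.3 Concluding remarks

Hjort centres at $\Gamma_d$ rather than at the exact distribution of $R_{*t}^2$. That distribution function is $ES_\theta\{\Gamma_d(u)\}$, with $\theta=\log\{n_0\chi^2_\nu/(n_0^2-1)\}$. For $d\le n_0/2$ one has $|E\theta|\le Cd/n_0$ and ${\rm Var}\,\theta\le C/n_0$. By (2.2), the two centrings differ by at most
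$$\sqrt a\,|E\theta|+a\,{\rm Var}\,\theta\le Cd^{3/2}/n_0.$$
If $n/n_0\to c_0$, Hjort's function (11.15) equals $\sqrt{c_0}\,h_d\{\Gamma_d(u)\}$. Theorem 2 therefore contains Hjort's theorem, including the joint convergence of the two components. It also shows that the chi-square centring may be kept as long as $d^3/n\to0$.

The integration by parts in Lemma 7 is a case of the Stein–Haff identity (Haff, 1979). Lemma 6 uses a second-derivative version of a familiar argument, in which contraction of a Lipschitz norm bounds the spectrum; see Ollivier (2009).
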